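\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amsfonts,amssymb,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Informal}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Fact}{Fact}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\HGP}{\mathrm{HGP}}
\newcommand{\AddGapDist}{\textnormal{\textsc{AddGapDist}}}
\newcommand{\AddGapHGPDist}{\textnormal{\textsc{AddGapHGPDist}}}
\newcommand{\AddGapGraphDist}{\textnormal{\textsc{AddGapGraphDist}}}
\newcommand{\LowHighDist}{\textnormal{\textsc{LowHighDist}}}
\newcommand{\Certify}{\textnormal{\textsc{Certify}}}

\begin{document}
\title{On the threshold for additively approximating\\ minimum distances of hypergraph product codes}
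\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grigorescu, Jha and Samperton showed that the distance of an $N$-qubit hypergraph product code is NP-hard to determine up to an additive gap $\tau\sqrt N$, for some $\tau>0$, and asked about larger gaps. We locate the threshold, including its leading constant and the exponent of its second term. The gap $\frac12\sqrt N-O(N^{1/3})$ can be decided in deterministic polynomial time. For every small $\epsilon>0$, the gap $\frac12\sqrt N-N^{1/3+\epsilon}$ is NP-hard, even for checks of weight five.

Behind this is a dichotomy for binary linear codes. For fixed $a,b\in(0,1)$, distinguishing distance at most $n^a$ from distance at least $n/2-n^b$ is in P when $a+2b\le2$ and NP-hard otherwise. The additive threshold is $n/2-n^{2/3}$, both for classical codes and for the $X$-distance of graph states. For graph states, and for stabilizer and CSS codes of any fixed rate below one, we show that every linear gap below the Gilbert--Varshamov bound is NP-hard under randomized reductions. The reductions start from the $n^{1-\epsilon}$ inapproximability of minimum distance, proved in a recent preprint of Hair and Sahai.
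\end{abstract}

\section{Introduction}

The distance of a code measures how many errors it tolerates, and it is $\NP$-hard to compute for both classical codes \cite{Vardy} and quantum codes \cite{KK}. One may settle for deciding it up to an \emph{additive gap} $g$: given a code and an integer $t$, tell whether the distance is at most $t$ or more than $t+g$. The problem gets easier as $g$ grows, so one wants to know the largest gap that is still hard.

Grigorescu, Jha and Samperton \cite{GJS} studied this question through the hypergraph product (HGP) codes of Tillich and Z\'emor \cite{TZ}. They proved hardness for the gap $\tau\sqrt N$, where $N$ is the number of qubits and $\tau>0$ is some constant. They also showed that, unless $\PP=\NP$, no exponent above $1/2$ is hard for these codes, and they asked whether such gaps can be decided in $\mathsf{coNP}$, $\mathsf{BQP}$ or $\PP$. In this paper we find the point at which their hardness result stops being improvable. It is $\frac12\sqrt N-N^{1/3}$, up to an arbitrarily small change in the second exponent.

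\subsection{The Setup}

We begin with binary linear codes of length $n$. By the Plotkin bound, a code too large to enumerate has distance at most $n/2+1$, so gaps above $n/2$ are easy for a trivial reason. Random codes of dimension $n^{\epsilon}$ have distance about $n/2-n^{(1+\epsilon)/2}$, and one might expect hardness to persist almost up to the gap $n/2-\sqrt n$. It stops earlier.

\begin{Informal}[Informal]
For binary linear codes and fixed $a,b\in(0,1)$, distinguishing $d\le n^a$ from $d\ge n/2-n^b$ is in $\PP$ if $a+2b\le 2$ and is $\NP$-hard otherwise. The additive gap $n/2-O(n^{2/3})$ is in $\PP$. The gap $n/2-n^{2/3+\epsilon}$ is $\NP$-hard, even for parity-check matrices with at most three ones in each row and column.
\end{Informal}

The exponent $2/3$ arises as follows. With gap $n/2-\Delta$, a NO instance too large to enumerate has $t=O(\Delta)$. The linear programming bound limits its dimension $k$ to about $(\Delta^2/n)\log n$. We can certify $d>t$ in time $2^{O(tk/n)}\mathrm{poly}(n)$, and this is polynomial as long as $\Delta^3=O(n^2)$. A matching reduction must therefore be nearly tight against the dimension bound and against the algorithm at the same time.

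A hypergraph product code is specified by two classical parity-check matrices. We show that when its distance is close to $\frac12\sqrt N$, every factor too large to enumerate has length close to $\sqrt N$ and relative distance close to $1/2$. This transfers the classical threshold.

\begin{Informal}[Informal]
For hypergraph product codes given by their two factors, the additive gap $\frac12\sqrt N-O(N^{1/3})$ is in $\PP$. The gap $\frac12\sqrt N-N^{1/3+\epsilon}$ is $\NP$-hard, even when each check acts on at most five qubits and each qubit lies in at most five checks.
\end{Informal}

This classifies the problem $\AddGapHGPDist_{\tau,\epsilon}$ of \cite{GJS}, whose gap is $\tau N^\epsilon$, for all of its parameters. It is in $\PP$ if $\epsilon>1/2$, or if $\epsilon=1/2$ and $\tau\ge1/2$. In every other case it is $\NP$-hard.

The $X$-distance of graph states has the same threshold as classical codes (Corollary \ref{cor:X}). For the full graph state distance and for general quantum codes we obtain explicit constants.

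\begin{Informal}[Informal]
Under randomized reductions, it is $\NP$-hard to tell whether an $n$-qubit graph state has distance at most $n^\epsilon$ or more than $0.189\,n$. For stabilizer codes and CSS codes of rate at least $R$, where $0<R<1$, the same holds with $0.189$ replaced by any constant below the corresponding Gilbert--Varshamov distance.
\end{Informal}

Unlike the first two theorems, this one comes with no matching algorithm. Hardness for a constant above the Gilbert--Varshamov distance would require NO instances that beat that bound.

\subsection{Related Work}

Dumer, Micciancio and Sudan \cite{DMS} proved hardness of a gap $\tau n$ for classical codes under randomized reductions. Deterministic gap reductions were later given in \cite{CW,AK}. For quantum codes, Kapshikar and Kundu \cite{KK} obtained a square-root gap. For graph states, exact and constant-factor hardness go back to Javelle, Mhalla and Perdrix \cite{JMP}, and \cite{GJS} obtained a cube-root gap. The best previous results that we know of are due to Ostrovsky \cite{Ost} and Kapshikar \cite{Kap}. Both prove hardness of a gap $cN$, for some $c>0$, for quantum codes. Ostrovsky's reduction is deterministic and also covers graph states. Theorem \ref{thm:GV} raises $c$ to the Gilbert--Varshamov value, at the price of randomness. Its proof uses a random version of Ostrovsky's idea of completing a hard code inside a good one.

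Our hardness results use as a black box the theorem of Hair and Sahai \cite{HS} stated in Fact \ref{fact:HS}. We then reduce bias by the methods of \cite{NN,ABNNR} and of Ta-Shma \cite{TaShma}. The step we add is to square the bias on complete tripartite graphs. This keeps the length near-optimal while providing checks of weight three. Our algorithm builds on information sets \cite{Prange} and on the disjoint information sets of the Brouwer--Zimmermann method (see \cite{Grassl}). Related ideas give approximation algorithms for the nearest codeword problem \cite{BK,APY}. The dimension bound is a finite form of the bound of \cite{MRRW}.

\subsection{Organization}

Section \ref{sec:prelim} defines the problems. Theorems \ref{thm:classical} and \ref{thm:HGP} are proved in Sections \ref{sec:classical} and \ref{sec:HGP}. Section \ref{sec:graph} treats graph states and general quantum codes. Section \ref{sec:outlook} examines the roles of check weight and rate. The Appendix proves two known ingredients in the forms we need.

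\section{Preliminaries}\label{sec:prelim}

Logarithms are base two. Fixed parameters are rational. Lengths are assumed to be large in terms of these parameters, since instances of bounded length can be solved directly. Hardness is under Karp reductions unless stated otherwise.

\subsection{Classical codes and their distance problems}

A code is a subspace $C=\ker H\le\FF_2^n$. It is an $[n,k,d]$ code if it has dimension $k$ and its lightest nonzero word has weight $d$. We call $H$ \emph{$3$-sparse} if each row and each column contains at most three ones. For a word $x$, put $\bias(x)=|\EE_i(-1)^{x_i}|$. We use the Singleton bound $n-k\ge d-1$ and the Plotkin bound $n\ge2d(1-2^{-k})$.

\begin{quote}
\underline{Minimum Distance with Additive Gap $g$ ($\AddGapDist[g]$)}

\textbf{Instance:} A parity-check matrix of a nonzero code of length $n$, and an integer $t\ge0$.

\textbf{Promise:} $d\le t$ or $d>t+g(n)$.

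\textbf{Output:} YES in the first case and NO in the second.
\end{quote}

\begin{quote}
\underline{Low versus High Minimum Distance ($\LowHighDist_{a,b}$)}

\textbf{Instance:} A parity-check matrix of a nonzero code of length $n$.

\textbf{Promise:} $d\le n^a$ or $d\ge n/2-n^b$.

\textbf{Output:} YES in the first case and NO in the second.
\end{quote}

\begin{Fact}[{\cite[Theorem 1.6]{HS}}]\label{fact:HS}
Fix $0<\theta<1$. Given a binary code of length $m$ and a positive integer $t$, it is $\NP$-hard to distinguish $d\le t$ from $d>m^{1-\theta}t$.
\end{Fact}

If the code is zero, or $m$ is bounded, or $t>m^\theta$, the answer is easy to find. We may then substitute a long full space or a long repetition code. So for $\theta<1/2$ it is $\NP$-hard to decide, for a nonzero code $C_0$ of large length $m$, whether
\begin{equation}\label{eq:start}
d(C_0)\le m^\theta\quad\text{(YES)}\qquad\text{or}\qquad d(C_0)\ge m^{1-\theta}\quad\text{(NO)}.
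\end{equation}

A list $S$ of vectors in $\FF_2^\ell$ is \emph{$\mu$-biased} if $|\EE_{y\in S}(-1)^{\langle x,y\rangle}|\le\mu$ for all $x\ne0$. Equivalently, the operator $\psi\mapsto\EE_{y\in S}\,\psi(\cdot+y)$ has norm at most $\mu$ on real functions of mean zero.

\begin{Fact}[\cite{AGHP}]\label{fact:AGHP}
For $\ell\ge1$ and $0<\mu<1$, a $\mu$-biased list in $\FF_2^\ell$ with exactly $4^{\lceil\log(\ell/\mu)\rceil}$ entries can be constructed in time $\mathrm{poly}(\ell/\mu)$.
\end{Fact}

\subsection{Quantum codes and their distance problems}

We identify Pauli operators, up to phase, with pairs $(x,z)\in\FF_2^n\times\FF_2^n$. The weight of such a pair is $\wt(x\lor z)$. A stabilizer code is described by a subspace $\mathcal S\subseteq\mathcal S^\perp$, where orthogonality refers to the form $\langle x,z'\rangle+\langle z,x'\rangle$. It encodes $k_Q=n-\dim\mathcal S$ qubits, and its distance $d_Q$ is the least weight in $\mathcal S^\perp\setminus\mathcal S$. A CSS code has $\mathcal S=\row(H_X)\times\row(H_Z)$ with $H_XH_Z^T=O$. Its distance is the least weight in $(\ker H_Z\setminus\row H_X)\cup(\ker H_X\setminus\row H_Z)$.

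\subsubsection{Hypergraph product codes}

For matrices $H_i\in\FF_2^{m_i\times n_i}$, the code $\HGP(H_1,H_2)$ has $N=n_1n_2+m_1m_2$ qubits and checks
\[H_X=[H_1\otimes I:I\otimes H_2^T],\qquad H_Z=[I\otimes H_2:H_1^T\otimes I].\]
We do not assume full rank. Consider the two pairs of codes $(\ker H_1,\ker H_2)$ and $(\ker H_1^T,\ker H_2^T)$, and call a pair \emph{active} if both of its codes are nonzero.

\begin{Fact}[\cite{TZ,ZP}]\label{fact:HGP}
The number $k_Q$ is the sum, over the two pairs, of the product of the two dimensions. If $k_Q\ge1$, then $d_Q$ is the least distance of a code that belongs to an active pair.
\end{Fact}

A matrix has at least as many rows as its rank. So a pair with lengths $n,n'$ and dimensions $k,k'$ satisfies
\begin{equation}\label{eq:N}
N\ge nn'+(n-k)(n'-k').
\end{equation}

\begin{quote}
\underline{Hypergraph Product Distance with Additive Gap $g$ ($\AddGapHGPDist[g]$)}

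\textbf{Instance:} Matrices $H_1,H_2$ whose product has $k_Q\ge1$, and an integer $t\ge0$.

\textbf{Promise:} $d_Q\le t$ or $d_Q>t+g(N)$.

\textbf{Output:} YES in the first case and NO in the second.
\end{quote}

\subsubsection{Graph states}

The adjacency matrices of simple graphs are the \emph{alternating} matrices, that is, the symmetric matrices with zero diagonal. The graph state with adjacency matrix $A$ has distance $d_G=\min_{x\ne0}\wt(x\lor Ax)$. Its $X$-distance is the distance of $\ker A$, taken to be infinite if $\ker A=0$. We write $\AddGapGraphDist^X[g]$ for the additive gap problem for the $X$-distance.

\section{Proof of Theorem \ref{thm:classical}}\label{sec:classical}

\subsection{Certifying a large distance}

We first bound the dimension of a NO instance. The proof is in Appendix \ref{app:LP}.

\begin{Lemma}\label{lem:LP}
Let $C$ be an $[n,k,d]$ code with $n\ge10$ and $d\ge n/2-\Delta$, where $0\le\Delta\le n/6$. Put $r=\lceil2(2\Delta+1)^2/n\rceil$. Then $k\le(r+1)\log(n+1)$.
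\end{Lemma}

Enumerating light patterns on disjoint information sets would certify $d>t$ in time $k^{O(tk/n)}\mathrm{poly}(n)$. To reach the boundary $a+2b=2$ we need a constant in the base. We get it by enumerating blocks of coordinates.

\begin{Lemma}\label{lem:blocks}
There is a deterministic algorithm which, given an $[n,k,d]$ code $C$ with $1\le k\le n/144$ and an integer $t\ge0$, runs in time $2^{O(tk/n)}\mathrm{poly}(n)$. It rejects if $d\le t$, and it accepts if $d>t$ and $d\ge n/3$.
\end{Lemma}

\begin{proof}
Accept if $t=0$. Otherwise let $e=\lceil288tk/n\rceil$. If $e\ge k$, enumerate $C$. So assume $e<k$.

The algorithm runs for $\rho=\lfloor n/(144k)\rfloor\ge n/(288k)$ rounds. Each round starts with $2e$ empty blocks $B_1,\dots,B_{2e}$. Let $\Phi$ count the pairs $(I,c)$ such that $I\subseteq[2e]$, $|I|=e$, and $c$ is a nonzero codeword vanishing on $\bigcup_{i\in I}B_i$. It can be evaluated with at most $4^e$ rank computations. A round has $24k$ steps. Each step adds to one block a coordinate not yet used in any round, choosing the block and the coordinate to minimize $\Phi$. We accept if every round ends with $\Phi=0$. The running time is as claimed.

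Suppose we accept. In each round, every nonzero codeword vanishes on fewer than $e$ blocks, so it has at least $e+1$ ones among the coordinates of that round. Hence $d\ge\rho(e+1)>t$.

Now suppose $d\ge n/3$. At most $24k\rho\le n/6$ coordinates are ever used, so every nonzero codeword always has at least $n/6$ unused ones. Adding a random unused coordinate to a random block therefore removes any given pair $(I,c)$ from the count with probability at least $\frac16\cdot\frac12$. So the best choice multiplies $\Phi$ by at most $11/12$. A round starts with $\Phi<4^e2^k\le2^{3k}$, and $(11/12)^8<1/2$. It thus ends with $\Phi<1$, and we accept.
\end{proof}

\begin{Lemma}\label{lem:certify}
There is a deterministic procedure $\Certify(C,t,\Delta)$, defined for nonzero codes of length $n$ and integers $t\ge0$ and $0\le\Delta\le n/\log n$, which runs in time $n^{O(1+t\Delta^2/n^2)}$. It rejects if $d\le t$, and it accepts if $d>t$ and $d\ge n/2-\Delta$.
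\end{Lemma}

\begin{proof}
Reject if $t\ge n$ or if $k$ violates the bound of Lemma \ref{lem:LP}. Otherwise $k=O((1+\Delta^2/n)\log n)$, which is at most $n/144$ for large $n$. Run the algorithm of Lemma \ref{lem:blocks}. We have $n/2-\Delta\ge n/3$ and $tk/n=O((1+t\Delta^2/n^2)\log n)$.
\end{proof}

\subsection{Constructing the hard codes}

We transform the code $C_0$ of \eqref{eq:start} in three steps. The first makes heavy words nearly balanced and keeps light words light. It follows \cite{NN,ABNNR}.

\begin{Lemma}\label{lem:first}
Fix $0<\theta<1/2$. In time $\mathrm{poly}(m)$ one can construct an $\FF_2$-vector space $V$ with $m^{1+\theta}\le|V|\le m^{1+7\theta}$ and an injective linear map $\varphi:\FF_2^m\to\FF_2^V$ such that:
\begin{enumerate}
\item each coordinate of $\varphi(c)$ is a sum of at most $m^{3\theta}$ coordinates of $c$;
\item if $\wt(c)\le m^\theta$, then $\wt(\varphi(c))\le m^{4\theta-1}|V|$;
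\item if $\wt(c)\ge m^{1-\theta}$, then $\bias(\varphi(c))\le m^{-\theta}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Pad $c$ with zeros and index it by $V_0=\FF_2^{\lceil\log m\rceil}$. Let $\mu=m^{-\theta}/2$. By Fact \ref{fact:AGHP}, take a $\mu$-biased list $S$ in $V_0$ and a $\mu$-biased list $Z$ in $\FF_2^{|S|}$. Then $|S|=O(m^{2\theta}\log^2m)$ and $m^{2\theta}\le|Z|=O(m^{6\theta}\log^4m)$. The size of $V=V_0\times Z$ is a power of two in the stated range, and we identify $V$ with a vector space arbitrarily. Define
\[\varphi(c)_{(v,z)}=\sum_{y\in S}z_y\,c_{v+y}.\]
Item 1 is immediate.

Call $v$ \emph{live} if the vector $(c_{v+y})_{y\in S}$ is nonzero. For live $v$, the word $(\varphi(c)_{(v,z)})_{z\in Z}$ has bias at most $\mu<1$. For other $v$ it is zero. Every $c\ne0$ has a live $v$, so $\varphi$ is injective. The fraction of live $v$ is at most $|S|\wt(c)/m$, which gives item 2.

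For item 3, let $\rho=\wt(c)/|V_0|\ge\mu$. The real function $v\mapsto\EE_{y\in S}\,c_{v+y}$ has mean $\rho$ and variance at most $\mu^2\rho$. By Chebyshev's inequality, the fraction of $v$ that are not live is at most $\mu^2/\rho\le\mu$. Hence $\bias(\varphi(c))\le2\mu$.
\end{proof}

Now fix $p>0$ and an integer $s>p+2$, and put $\theta=1/s$. In exponents, $O(\theta)$ hides a constant depending only on $p$. The second step is Ta-Shma's walk \cite{TaShma}. We need to control the mean square of its bias over the starting point, so we include a proof in Appendix \ref{app:walk}.

\begin{Lemma}\label{lem:walk}
In time $\mathrm{poly}(m)$ one can construct a set $\Omega$, an integer $q$, and linear forms $\ell_{\omega,i}$ on $\FF_2^V$ for $\omega\in\Omega$ and $i\in\ZZ_q$, where
\[m\le|\Omega|\le m^{1+O(\theta)},\qquad m^p\le q\le m^{p+O(\theta)},\]
with the following properties.
\begin{enumerate}
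\item Each form is a sum of at most $s^2$ coordinates, and $\Pr_\omega[\ell_{\omega,i}(x)=1]\le s^2\wt(x)/|V|$ for all $i$ and $x$.
\item Let $\alpha_\omega(x)=\EE_i(-1)^{\ell_{\omega,i}(x)}$. If $\bias(x)\le m^{-\theta}$, then $\EE_\omega\,\alpha_\omega(x)^2\le4^{s^2}m^{-p}$.
\end{enumerate}
\end{Lemma}

The third step supplies sparse checks. The usual way to sparsify a parity-check matrix adds auxiliary bits whose weight is not controlled, and we can afford only about $n^{2/3}$ such bits. So almost all checks must be sparse from the start.

For $q\ge3$, let $\mathcal K$ be the complete tripartite graph whose three classes are copies of $\ZZ_q$. We write $i$, $j$ and $h$ for vertices of the first, second and third class. We place a bit on each of the $3q^2$ edges. For every triangle $(i,j,h)$ with $i+j+h\in\{0,1,2\}$, a \emph{triangle check} requires its three bits to sum to zero. Each edge lies in exactly three triangle checks. The \emph{seeds} are the $2q$ edges $ij$ with $i+j\in\{1,2\}$ and the $q$ edges $ih$ with $i=0$.

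\begin{Lemma}\label{lem:triangles}
An assignment satisfying all triangle checks is determined by its values on the seeds.
\end{Lemma}

\begin{proof}
By linearity, assume that the seeds are zero. We go through $h=0,1,\dots,q-1$, maintaining that the edges $ij$ with $i+j\in\{1-h,2-h\}$ are zero. For $h=0$ these edges are seeds.

These edges form a connected spanning subgraph of the first two classes, because $j=1-h-i$ is joined to both $i$ and $i+1$. Each of them lies in a triangle check with $h$. So all edges at $h$ carry the same bit. One of them is a seed, so all are zero. The checks with $i+j+h=0$ now force the edges $ij$ with $i+j=-h$ to be zero, which gives the hypothesis for $h+1$. After $q$ steps every edge has been shown to be zero.
\end{proof}

\begin{Lemma}\label{lem:hard}
If $a,b\in(0,1)$ and $a+2b>2$, then $\LowHighDist_{a,b}$ is $\NP$-hard. If $a,b\in(2/3,1)$, it remains so for $3$-sparse parity-check matrices of full row rank.
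\end{Lemma}

\begin{proof}
Choose $a_0$ with $2-2b<a_0<a$, and define $p>0$ by $2p/(1+2p)=a_0$. Then $(1+p)/(1+2p)=1-a_0/2<b$. Let $C_0$ be an instance of \eqref{eq:start} with $\theta=1/s$, where $s$ is a large constant.

Take a copy $\mathcal K_\omega$ of $\mathcal K$ for each $\omega\in\Omega$. Given $c\in C_0$, let $x=\varphi(c)$. In each of the three classes of $\mathcal K_\omega$, label vertex $i$ by $\ell_{\omega,i}(x)$. On each edge write the sum of the labels of its ends. This defines a word $y(c)$, linear in $c$, of length
\[L=3q^2|\Omega|,\qquad m^{1+2p}\le L\le m^{1+2p+O(\theta)}.\]
Our code is $C=\{(c,y(c)):c\in C_0\}$, of length $n=m+L$.

In the YES case, take $c\ne0$ of weight at most $m^\theta$. An edge bit is one only if one of its two labels is one. By Lemmas \ref{lem:first} and \ref{lem:walk},
\begin{equation}\label{eq:yes}
d(C)\le m^\theta+2s^2m^{4\theta-1}L\le m^{2p+O(\theta)}.
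\end{equation}
In the NO case, $\bias(x)\le m^{-\theta}$ for every nonzero $c\in C_0$. Between any two classes, every pair of indices occurs exactly once. So the mean of $(-1)^{\text{bit}}$ over the edges of $\mathcal K_\omega$ is $\alpha_\omega(x)^2$, and $\wt(y(c))=\frac L2(1-\EE_\omega\alpha_\omega(x)^2)$. Hence
\begin{equation}\label{eq:no}
d(C)\ge\frac L2\left(1-4^{s^2}m^{-p}\right)\ge\frac n2-m^{1+p+O(\theta)}.
\end{equation}
Since $n\ge m^{1+2p}$, for large $s$ these bounds give $d(C)\le n^a$ and $d(C)\ge n/2-n^b$, respectively.

For the second claim take $a_0=2/3$, so that $p=1$. Every $y(c)$ satisfies the triangle checks. By Lemma \ref{lem:triangles}, $C$ is cut out by the triangle checks together with:
\begin{itemize}
\item at most $m$ checks saying that $c\in C_0$;
\item one check for each of the $3q|\Omega|$ seeds, equating it to a sum of at most $2s^2m^{3\theta}$ coordinates of $c$.
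\end{itemize}
These additional checks contain $M\le m^{2+O(\theta)}$ ones in total.

While some check has more than three variables, replace two of them, $z_1$ and $z_2$, by a new variable $z$, and add the check $z+z_1+z_2=0$. This takes at most $M$ steps. Old variables keep their degrees, and new ones have degree two. Next, while some variable $z$ lies in more than three checks, replace it in two of them by a new variable $z'$, and add the check $z+z'=0$. This lowers the degree of $z$ by one and gives $z'$ degree three. The triangle checks contribute at most three to any degree, so this also takes at most $M$ steps. Finally, delete dependent rows.

The resulting matrix is $3$-sparse and has full row rank. Its code is $C$ extended by at most $2M$ coordinates, each a linear function of the old ones. The length and all weights grow by at most $2M\le m^{2+O(\theta)}$. As $p=1$, the outer bounds in \eqref{eq:yes} and \eqref{eq:no} continue to hold for the extended code and its length.
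\end{proof}

\subsection{The classical threshold}

\begin{Theorem}\label{thm:classical}
Fix $a,b\in(0,1)$, $K>0$ and $0<\epsilon<1/3$.
\begin{itemize}
\item $\LowHighDist_{a,b}$ is in $\PP$ if $a+2b\le2$, and is $\NP$-hard otherwise.
\item $\AddGapDist[n/2-Kn^{2/3}]$ is in $\PP$.
\item $\AddGapDist[n/2-n^{2/3+\epsilon}]$ is $\NP$-hard, even for $3$-sparse matrices.
\end{itemize}
\end{Theorem}

\begin{proof}
If $a+2b\le2$, run $\Certify(C,\lfloor n^a\rfloor,\lceil n^b\rceil)$ and answer NO exactly when it accepts. This takes polynomial time. The case $a+2b>2$ is Lemma \ref{lem:hard}.

For the second item let $\Delta=\lceil Kn^{2/3}\rceil$. If $2^k<n$, enumerate the code. Otherwise the Plotkin bound gives $d\le n/2+1$, so a NO instance has $t\le\Delta$. Answer YES if $t>\Delta$. If $t\le\Delta$, answer NO exactly when $\Certify(C,t,\Delta)$ accepts. The time is $n^{O(1+\Delta^3/n^2)}$, which is polynomial.

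For the third item, apply Lemma \ref{lem:hard} with $a=b=2/3+\epsilon/2$ and put $t=\lfloor n^a\rfloor$. A NO instance has $d\ge n/2-n^a>t+n/2-n^{2/3+\epsilon}$.
\end{proof}

\section{Proof of Theorem \ref{thm:HGP}}\label{sec:HGP}

Let $j=\lceil\log N\rceil$. Call a code in an active pair \emph{large} if its dimension is at least $j$. The other codes in active pairs can be enumerated in polynomial time. A large $[n,k,d]$ code can be shortened to length $n-k+j$ and dimension $j$, with distance at least $d\ge d_Q$. Since $d_Q\le2^j$, the Plotkin bound gives
\begin{equation}\label{eq:plotkin}
n\ge n-k+j\ge2d_Q-2.
\end{equation}
Near the threshold this determines the shape of a large code.

\begin{Lemma}\label{lem:shape}
Let $\Delta$ be an integer with $\log N\le\Delta\le\sqrt N/8$, and suppose that $d_Q>t+\frac12\sqrt N-\Delta$ with $t\ge0$. If an active pair contains a large $[n,k,d]$ code, then
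\[t\le6\Delta,\qquad|n-\sqrt N|\le20\Delta,\qquad d\ge n/2-11\Delta.\]
\end{Lemma}

\begin{proof}
Let the other code of the pair have length $n'$ and dimension $k'$. The Singleton bound gives $n'\ge n'-k'\ge d_Q-1$, so \eqref{eq:N} gives $N\ge(d_Q-1)(2n-k)$. We have $d_Q-1\ge\frac12\sqrt N-2\Delta$, and $1/(1-u)\le1+2u$ for $0\le u\le1/2$. Therefore
\[2n-k\le\frac{2\sqrt N}{1-4\Delta/\sqrt N}\le2\sqrt N+16\Delta.\]
By \eqref{eq:plotkin}, $n-k\ge2d_Q-j-2\ge2d_Q-2\Delta$. Subtracting this gives $n\le2\sqrt N+18\Delta-2d_Q$. Also $n\ge2d_Q-2$. Substituting $2d_Q>\sqrt N+2t-2\Delta$ into both bounds, we get
\[\sqrt N+2t-4\Delta\le n\le\sqrt N-2t+20\Delta.\]
The first two claims follow. For the third, $d\ge d_Q>\frac12\sqrt N-\Delta\ge n/2-11\Delta$.
\end{proof}

\begin{Theorem}\label{thm:HGP}
Fix $K>0$ and $0<\epsilon<1/6$.
\begin{itemize}
\item $\AddGapHGPDist[\frac12\sqrt N-KN^{1/3}]$ is in $\PP$.
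\item $\AddGapHGPDist[\frac12\sqrt N-N^{1/3+\epsilon}]$ is $\NP$-hard. This holds even if $H_1$ and $H_2$ have full row rank, each check acts on at most five qubits, and each qubit lies in at most five checks.
\end{itemize}
\end{Theorem}

\begin{proof}
For the algorithm, let $\Delta=\lceil KN^{1/3}\rceil$. We test each code $C$ that belongs to an active pair. If $C$ is not large, enumerate it, and let it pass if $d(C)>t$. If $C$ is large and has length $n$, let it pass if $t\le6\Delta$, $|n-\sqrt N|\le20\Delta$, and $\Certify(C,t,11\Delta)$ accepts. The call is made only when the first two conditions hold. So it is within the range of Lemma \ref{lem:certify} and takes time $N^{O(1+\Delta^3/N)}$, which is polynomial. Answer NO exactly when all the codes pass.

A code that passes has distance greater than $t$. So by Fact \ref{fact:HGP} we never answer NO on a YES instance. On a NO instance all the codes pass, by Lemmas \ref{lem:shape} and \ref{lem:certify}.

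For hardness, let $H_1$ be a $3$-sparse full-rank instance from Lemma \ref{lem:hard} with $a=b=2/3+\epsilon$, and let its code have parameters $[n,k,d]$. Let $r=\lceil n/2\rceil$, and let $H_2$ consist of the $r-1$ checks $z_i+z_{i+1}=0$ of the repetition code of length $r$. Then $d_Q=\min\{d,r\}$, and since $k\ge1$,
\begin{equation}\label{eq:length}
n^2/2\le N=nr+(n-k)(r-1)\le n(2r-1)\le n^2.
\end{equation}
Put $t=\lfloor n^a\rfloor$. A YES instance has $d_Q\le t$. A NO instance has
\[d_Q-t\ge\frac n2-2n^{2/3+\epsilon}\ge\frac{\sqrt N}2-2(2N)^{1/3+\epsilon/2}>\frac{\sqrt N}2-N^{1/3+\epsilon}.\]
Each check weight and each qubit degree is the weight of a row or column of $H_1$ plus the weight of a row or column of $H_2$. All of these are at most $3+2=5$.
\end{proof}

\section{Hardness for graph states and general quantum codes}\label{sec:graph}

\subsection{The threshold for the \texorpdfstring{$X$}{X}-distance}

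Let $H$ be a full-rank parity-check matrix of an $[n,k,d]$ code $C$. For any alternating matrix $B$ of size $n-k$, the matrix
\begin{equation}\label{eq:A}
A=H^TBH
\end{equation}
is alternating. It defines a graph on $n$ vertices with $C\subseteq\ker A$.

\begin{Corollary}\label{cor:X}
For fixed $K>0$ and $0<\epsilon<1/3$, the problem $\AddGapGraphDist^X[n/2-Kn^{2/3}]$ is in $\PP$, and $\AddGapGraphDist^X[n/2-n^{2/3+\epsilon}]$ is $\NP$-hard.
\end{Corollary}

\begin{proof}
For the algorithm, answer NO if $\ker A=0$, and otherwise apply Theorem \ref{thm:classical} to $\ker A$. For hardness, take a hard instance of Theorem \ref{thm:classical} for $\epsilon/2$. If $n-k$ is odd, append a coordinate that is always zero. The slack in $\epsilon$ absorbs this change of length. Now $B$ can be chosen invertible. Since $H^T$ is injective, $\ker A=C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:GV}}

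Let $h_2$ be the binary entropy function. For $0\le R<1$, the Gilbert--Varshamov distances $\delta_Q(R)$ and $\delta_{\mathrm{CSS}}(R)$ are the solutions in $(0,1/2)$ of
\[h_2(\delta)+\delta\log3=1-R\qquad\text{and}\qquad2h_2(\delta)=1-R,\]
respectively. In particular $\delta_Q(0)>0.189$. We show that the union bounds behind these values \cite{CS,CRSS,JMP} survive the planting of a hard code.

\begin{Theorem}\label{thm:GV}
Fix $\epsilon,R,\delta\in(0,1)$. In each of the following settings on $n$ qubits, distinguishing distance at most $n^\epsilon$ from distance greater than $\delta n$ is $\NP$-hard under randomized many-one reductions with error probability $o(1)$:
\begin{itemize}
\item graph states, if $\delta<\delta_Q(0)$;
\item stabilizer codes with $k_Q\ge Rn$, if $\delta<\delta_Q(R)$;
\item CSS codes with $k_Q\ge Rn$, if $\delta<\delta_{\mathrm{CSS}}(R)$.
\end{itemize}
\end{Theorem}

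\begin{proof}
Take $\theta=\epsilon/11$, and let $C=\varphi(C_0)$ with $C_0$ as in \eqref{eq:start} and $\varphi$ as in Lemma \ref{lem:first}. This code has length $n=|V|$ and dimension $k\le m=o(n)$. In the YES case it contains a word $c\ne0$ of weight at most $m^{11\theta}\le n^\epsilon$. In the NO case its distance is at least $(1/2-o(1))n$, so every nonzero $x$ of weight at most $\delta n$ lies outside $C$. We use the standard counts: at most $2^{h_2(\delta)n}$ words, and at most $2^{(h_2(\delta)+\delta\log3)n}$ pairs $(x,z)$, have weight at most $\delta n$.

\emph{Graph states.} Define $A$ by \eqref{eq:A} with $B$ a uniformly random alternating matrix. For $u\ne0$, the vector $Bu$ is uniform on the hyperplane $u^\perp$. This is clear when $u$ is a unit vector, and the general case follows by a change of basis. As $H^T$ is injective,
\begin{equation}\label{eq:prob}
\Pr[Ax=z]\le2^{k+1-n}\qquad\text{for all }x\notin C\text{ and all }z.
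\end{equation}
In the YES case $Ac=0$, so $d_G\le n^\epsilon$. In the NO case, \eqref{eq:prob} and a union bound give $d_G>\delta n$ with probability $1-o(1)$.

\emph{Stabilizer codes.} Keep $A$. Let $r=\lceil Rn\rceil$, and choose $M\in\FF_2^{r\times n}$ uniformly and independently. Put
\[\mathcal S=\{(x,Ax):Mx=0\},\qquad\text{so that}\qquad\mathcal S^\perp=\{(x,Ax+M^Ty):x\in\FF_2^n,\ y\in\FF_2^r\}.\]
With probability $1-o(1)$ the matrix $M$ has full rank, and then $k_Q=r$. In the YES case $(c,0)\in\mathcal S^\perp$, and it lies in $\mathcal S$ with probability $2^{-r}$. In the NO case, fix a nonzero pair $(x,z)$ of weight at most $\delta n$. If $x\ne0$, then by \eqref{eq:prob} it lies in $\mathcal S^\perp$ with probability at most $2^{r+k+1-n}$. If $x=0$, the probability is at most $2^{r-n}$. A union bound finishes this case.

\emph{CSS codes.} Let $r=\lfloor(1-R)n/2\rfloor$. Choose $H_X\in\FF_2^{r\times n}$ uniformly and put $D=C+\row(H_X)$. Then choose the $r$ rows of $H_Z$ uniformly and independently from $D^\perp$. This gives a CSS code with $k_Q\ge n-2r\ge Rn$. In the YES case $c\in\ker H_Z$, and $c\in\row(H_X)$ with probability at most $2^{r-n}$. In the NO case, fix $x\ne0$ of weight at most $\delta n$. It lies in $\ker H_X$ with probability $2^{-r}$. Since $x\notin C$, it lies in $D$ with probability at most $2^{k+r-n}\le2^{k-r}$. If $x\notin D$, it lies in $\ker H_Z$ with probability $2^{-r}$. The union bound applies because $h_2(\delta)<(1-R)/2$.
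\end{proof}

\section{Discussion and outlook}\label{sec:outlook}

\subsection{Is check weight five necessary?}

It is, unless $\PP=\NP$.

\begin{Proposition}
If every check of $\HGP(H_1,H_2)$ acts on at most four qubits, then $d_Q$ can be computed from $H_1,H_2$ in polynomial time.
\end{Proposition}

\begin{proof}
Let $r_i$ and $c_i$ be the largest row and column weights of $H_i$. Then $r_1+c_2\le4$ and $r_2+c_1\le4$. If $r_i,c_i\ge3$ for some $i$, the other matrix has at most one nonzero entry in each row and column. Its kernel and the kernel of its transpose are spanned by unit vectors, so $d_Q=1$ by Fact \ref{fact:HGP}.

Otherwise each of $H_1,H_2,H_1^T,H_2^T$ has all rows, or all columns, of weight at most two. Rows of weight at most two equate variables or set them to zero. The distance is then the size of the smallest class of equal variables not forced to zero. Columns of weight at most two are the edges of a multigraph on the rows and one extra vertex, with zero columns as loops. The distance is then its girth.
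\end{proof}

\subsection{How does the threshold depend on the number of logical qubits?}

The hard instances of Theorem \ref{thm:HGP} encode few qubits. If we require more, the leading constant drops abruptly when $k_Q$ passes $\sqrt N$.

\begin{Proposition}
Fix $\kappa\in(0,1)$ with $\kappa\ne1/2$. Let $\tau^*=1/2$ if $\kappa<1/2$, and let $\tau^*=1/\sqrt8$ if $\kappa>1/2$. On instances with $k_Q\ge N^\kappa$, the problem $\AddGapHGPDist[\tau\sqrt N]$ is $\NP$-hard for $0<\tau<\tau^*$ and is in $\PP$ for $\tau>\tau^*$.
\end{Proposition}

\begin{proof}
Let $\theta$ be small. Take an instance of \eqref{eq:start} for $\theta/2$, and form its direct sum with an explicit code of comparable length, linear dimension and linear distance \cite{Justesen}. This is an instance of \eqref{eq:start} for $\theta$ with linear dimension. Its image under $\varphi$ has length $n$ and dimension at least $n^{1-7\theta}$. The distance of the image is $o(n)$ in the YES case and at least $(1/2-o(1))n$ in the NO case. Let $H$ be a full-rank parity-check matrix for it.

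If $\kappa<1/2$, take the product of $H$ with the repetition code of length $\lceil n/2\rceil$. By \eqref{eq:length}, $k_Q\ge N^{(1-7\theta)/2}$ and the gap is at least $(1/2-o(1))\sqrt N$. If $\kappa>1/2$, take $\HGP(H,H)$. Then $N\le2n^2$, so $k_Q\ge(N/2)^{1-7\theta}$ and the gap is at least $(1/\sqrt8-o(1))\sqrt N$.

For $\kappa<1/2$ the algorithm is that of Theorem \ref{thm:HGP}. Let $\kappa>1/2$ and suppose $d_Q>\tau\sqrt N$. Some active pair has $kk'\ge N^\kappa/2$. Since $k'\le n'\le N/n\le N/d_Q<\sqrt N/\tau$, we get $k\ge\tau N^{\kappa-1/2}/2$, and likewise for $k'$. So both codes are large, and \eqref{eq:N} and \eqref{eq:plotkin} give $N\ge2(2d_Q-j-2)^2$. For $\tau>1/\sqrt8$ this fails when $N$ is large, so the answer is always YES.
\end{proof}

We do not determine the threshold when $k_Q$ is proportional to $N$.

\subsection{How much of Fact \ref{fact:HS} is needed?}

The second-order exponents require an input of this kind. By Lemma \ref{lem:LP}, NO instances of $\LowHighDist_{a,a}$ with $a=2/3+\epsilon$ have dimension $k\le n^{1/3+O(\epsilon)}$. The ratio between the NO and YES distances is $n^{1/3-O(\epsilon)}$. So hardness of this problem already implies inapproximability within $k^{1-O(\epsilon)}$.

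The leading constant $1/2$, without sparsity, needs only the theorem of Austrin and Khot \cite{AK}. For some $\gamma>0$, they show that it is $\NP$-hard to distinguish relative distance at most $\rho_0$ from more than $(1+\gamma)\rho_0$, where $\gamma\le\rho_0\le1/(1+\gamma)$ is part of the input. Given $\eta>0$, take the $e$-th tensor power for a large constant $e$, and let $\rho=\rho_0^e\le\eta$. Let $T=\lceil\eta/\rho\rceil$, which is bounded. Encode each word by all subset sums of all $T$-tuples of its coordinates. This sends relative weight $w$ to $(1-(1-w)^T)/2$. The YES relative distance is now at most $\eta$. The NO relative distance is at least $(1-\exp(-\eta(1+\gamma)^e))/2\ge1/2-\eta$. The product in \eqref{eq:length} then gives hardness of the gap $\tau\sqrt N$ for every $\tau<1/2$.

\subsection{What is the threshold for graph states?}

Theorem \ref{thm:GV} makes every linear gap below $\delta_Q(0)n$ hard. Linear gaps above the best asymptotic distance of graph states are trivial, because long NO instances do not exist. If graph states can beat the Gilbert--Varshamov bound, our method says nothing about the range in between. A deterministic version of Theorem \ref{thm:GV} would also be interesting, although it would yield explicit quantum codes approaching that bound.

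\appendix
\section{Appendix}

\subsection{A finite linear programming bound}\label{app:LP}

We follow the spectral approach of \cite{FT,NS} to the bound of \cite{MRRW}, using only two levels of the cube.

\begin{proof}[Proof of Lemma \ref{lem:LP}]
The hypotheses give $1\le r\le n/2$. Hence $\lambda=\sqrt{r(n-r+1)}\ge\sqrt{rn/2}\ge2\Delta+1$. For $S\subseteq[n]$, let $\chi_S(c)=(-1)^{\sum_{i\in S}c_i}$. Put $v_S=\sqrt{n-r+1}$ if $|S|=r-1$, put $v_S=\sqrt r$ if $|S|=r$, and put $v_S=0$ otherwise. Then $\sum_iv_{S\triangle\{i\}}\ge\lambda v_S$ for all $S$, with equality on levels $r-1$ and $r$.

Let $g=\sum_Sv_S\chi_S$ and $f(c)=\sum_i\chi_{\{i\}}(c)=n-2\wt(c)$. The last inequality says that $(f-\lambda)g$ has nonnegative Fourier coefficients. Therefore
\[\psi=(f-\lambda+1)g^2=\big((f-\lambda)g\big)g+g^2\]
has nonnegative Fourier coefficients, and its constant coefficient is at least $\sum_Sv_S^2$. Since $C$ is linear, each character sums over $C$ to $0$ or $2^k$. So $\sum_{c\in C}\psi(c)\ge2^k\sum_Sv_S^2$.

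For nonzero $c\in C$ we have $f(c)\le2\Delta\le\lambda-1$, so $\psi(c)\le0$. By the Cauchy--Schwarz inequality,
\[2^k\sum_Sv_S^2\le\psi(0)\le n\Big(\sum_Sv_S\Big)^2\le n\binom{n+1}{r}\sum_Sv_S^2.\]
Thus $2^k\le(n+1)^{r+1}$.
\end{proof}

\subsection{The wide replacement walk}\label{app:walk}

The construction and the operator method are Ta-Shma's \cite{TaShma}. The analysis is short here because $s$ is constant and factors of $2^s$ do no harm.

\begin{proof}[Proof of Lemma \ref{lem:walk}]
Let $\lambda=m^{-p/(2s(s-2))}$. Since $p<s-2$, we have $m^{-\theta}\le\lambda^2/3$ for large $m$. By Fact \ref{fact:AGHP}, take a $(\lambda^2/3)$-biased list in $V$, written as a map $\gamma:\FF_2^\beta\to V$ with $2^\beta=O(\lambda^{-4}\log^2m)$. Let $W=(\FF_2^\beta)^s$, and write $w[j]$ for the $j$-th block of $w\in W$, with $j$ read modulo $s$. Take a $\lambda$-biased list $U$ in $W$, with $\lambda^{-2}\le|U|\le\lambda^{-2}\,\mathrm{polylog}(m)$.

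Put $\Omega=V\times W$ and $q=|U|^{s^2}$, and number the sequences in $U^{s^2}$ by $\ZZ_q$. The size bounds follow from $\lambda^{-4s}=m^{2p/(s-2)}$ and $\lambda^{-2s^2}=m^{p+2p/(s-2)}$. For $\omega=(v_0,w_0)$ and the $i$-th sequence $(u_1,\dots,u_{s^2})$, define
\[w_j=w_{j-1}+u_j,\qquad v_j=v_{j-1}+\gamma(w_j[j]),\qquad\ell_{\omega,i}(x)=\sum_{j=1}^{s^2}x_{v_j}.\]
For fixed $i$ and uniform $\omega$, each $v_j$ is uniform in $V$. This proves item 1.

For item 2, consider real functions on $\Omega$, with the $L^2$ norm of the uniform distribution. Let $F$ be multiplication by $(-1)^{x_v}$, and let $G$ average over the shifts of $v$ by the list $\gamma$. Write $G=P+G'$, where $P$ averages over all $v$ and $\|G'\|\le\lambda^2/3$. Then $GFG=PFP+PFG'+G'FG$ has norm at most $\bias(x)+2\lambda^2/3\le\lambda^2$. Hence
\begin{equation}\label{eq:GF}
\|(GF)^h\|\le\lambda^{2\lfloor h/2\rfloor}\le\lambda^{h-1}\qquad(h\ge0).
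\end{equation}

Let $Q$ average over the shifts of $w$ by $U$. Write $Q=J+E$, where $J$ averages over all $w$ and $\|E\|\le\lambda$. Define isometries
\[(T_j\psi)(v,w)=(-1)^{x_{v'}}\psi(v',w),\qquad v'=v+\gamma(w[j]).\]
With $\Pi=QT_1QT_2\cdots QT_s$, the function $\omega\mapsto\alpha_\omega(x)$ equals $\Pi^s\mathbf1$.

For $1\le i\le j\le s$ and any operators $\sigma_{i+1},\dots,\sigma_j$ that translate $w$ by fixed vectors,
\begin{equation}\label{eq:indep}
JT_i\sigma_{i+1}T_{i+1}\cdots\sigma_jT_jJ=(GF)^{j-i+1}J.
\end{equation}
Indeed, the rightmost $J$ leaves a function of $v$ alone, and the leftmost $J$ makes $w$ uniform. The steps then use fixed shifts of the distinct blocks $w[i],\dots,w[j]$, which are independent and uniform. Now $E$ is a linear combination of translations whose coefficients sum to zero, and the right side of \eqref{eq:indep} does not depend on the translations. So $JT_iET_{i+1}\cdots ET_jJ=0$ whenever $j>i$.

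Expand $\Pi$ into $2^s$ terms using $Q=J+E$. By the last identity, a term vanishes unless its factors $J$ occupy consecutive positions. The term with no $J$ has norm at most $\lambda^s$. A term with $h\ge1$ consecutive factors $J$ contains $(GF)^{h-1}J$, by \eqref{eq:indep} with $i=j$, and it has $s-h$ factors $E$. By \eqref{eq:GF}, its norm is at most $\lambda^{h-2}\lambda^{s-h}=\lambda^{s-2}$. Thus $\|\Pi\|\le2^s\lambda^{s-2}$, and
\[\EE_\omega\,\alpha_\omega(x)^2\le\|\Pi\|^{2s}\le4^{s^2}\lambda^{2s(s-2)}=4^{s^2}m^{-p}.\qedhere\]
\end{proof}

\end{document}
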